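# Multi-cluster convex optimization along any irreducible Markov route with a near-optimal number of handoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of convex Lipschitz costs over a compact convex set by $N$ agents grouped into $m$ clusters. Agents in a cluster communicate synchronously, and the cluster leaders pass a token along a prescribed irreducible Markov chain with known transition matrix. Guo, Wen, Mao, Li and Song (2017) proved asymptotic consensus on an optimal solution for a hierarchical projected gradient method. We give an algorithm for the same hierarchy that retains this property almost surely. Its restarted form reaches expected accuracy $\varepsilon$ with $O(\Gamma LD/\varepsilon)$ expected handoffs as $\varepsilon\to0$. Here $L$ bounds each agent's subgradients, $D$ bounds the initial distance to a solution, and $\Gamma$ is an explicit measure of the dispersion of hitting times. The token carries $m+1$ vectors, and each visit uses several local rounds. For every irreducible route and all cluster sizes, we prove that in high dimension no randomized first-order algorithm improves this count by more than a factor $O(\sqrt{\log N})$. For equal clusters, the bounds match up to constants for the cyclic order, symmetric walks on expanders, and simple random walks on tori of fixed dimension other than four.

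*Keywords:* Distributed optimization; Sequential communication; Markov chain; Primal–dual method; Lower bound

## 1. Introduction

In sensor, power and wireless networks, agents often have to agree on a decision that minimizes the sum of their private costs. Algorithms for this task fall into two groups, synchronous and sequential.

Synchronous algorithms let all agents communicate in every round. A projected subgradient method of this type is analyzed in Nedić, Ozdaglar, and Parrilo (2010). In Lan, Lee, and Zhou (2020) and Scaman, Bach, Bubeck, Lee, and Massoulié (2018), additional local steps reduce the number of communication rounds for nonsmooth problems to order $1/\varepsilon$.

Sequential algorithms pass a token, either cyclically (Nedić & Bertsekas, 2001) or along a Markov chain (Johansson, Rabi, & Johansson, 2009; Ram, Nedić, & Veeravalli, 2009). With one subgradient per visit, the number of handoffs is of order $1/\varepsilon^2$ (Duchi, Agarwal, Johansson, & Jordan, 2012). Faster token methods are available for smooth costs. Their bounds involve the number of nodes and the spectral gap (Hendrikx, 2023; Mao et al., 2020), or hitting times (Even, 2023; Powell & Lyu, 2024). When components can be accessed freely through proximal oracles, the optimal dependence on their number is $m$ for deterministic methods and $\sqrt m$ for randomized ones (Woodworth & Srebro, 2016).

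The two kinds of communication are combined in Guo, Wen, Mao, Li, and Song (2017). Agents in a cluster average their projected gradient steps, and leaders exchange estimates sequentially. Theorem 1 of that paper shows that, with suitably diminishing stepsizes, all estimates agree asymptotically on an optimal solution.

However, these results do not determine how many handoffs a given route requires. For equal clusters, the best bounds of order $1/\varepsilon$ that we can derive from published work come from two reductions. One can perform a deterministic iteration whenever the token has visited all clusters. Alternatively, one can let the token mix between consecutive steps of a randomized method. The resulting coefficient of $NLD/\varepsilon$ is at best of order $\min\{t_{\rm hit},\sqrt m\,t_{\rm mix}\}$, where $t_{\rm hit}$ and $t_{\rm mix}$ are the hitting and mixing times.

Our main idea is to update the multipliers of all clusters at every visit, with coefficients taken from the Green matrix of the route. The contributions are as follows. They apply to every known irreducible route, which may be periodic, nonreversible or nonuniform.

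1. With constant proximal parameters and summable local errors, all estimates converge almost surely to one optimal solution (Theorem 1).
2. A restarted version has expected error at most $28\,\Gamma LD/T$. Its expected number of handoffs is $T$ plus a term independent of $T$ (Theorem 2).
3. In high dimension and at high accuracy, this is optimal within $O(\sqrt{\log N})$ among randomized first-order algorithms, even those with unlimited message size (Theorem 3 and Corollary 1).

For example, with equal clusters on a three-dimensional torus, the coefficient above falls from $m$ to $m^{2/3}$, which is optimal. The price is a token of $m+1$ vectors. We count handoffs and do not claim optimality in transmitted bits.

## 2. Problem formulation

There are $m\ge2$ clusters. Cluster $i$ has $n_i\ge1$ agents, and $N=\sum_i n_i$. Agent $j$ of cluster $i$ holds $f_i^j:\mathbb R^n\to\mathbb R$. The problem is

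$$
\min_{x\in X}F(x),\qquad F=\sum_{i=1}^mF_i,\qquad F_i=\sum_{j=1}^{n_i}f_i^j .\tag{1}
$$

Its optimal value is denoted by $F^\star$.

**Assumption 1.** The set $X$ is compact, convex and known to all agents. Each $f_i^j$ is convex, and its subgradients at points of $X$ have norm at most $L$. The initial point $x^0\in X$ is within distance $D$ of an optimal solution.

**Assumption 2.** The agents of each cluster can compute exact averages by finite-time consensus. The active clusters $s_0,s_1,\dots$ form an irreducible Markov chain on $\{1,\dots,m\}$ with known transition matrix $P$. The chain starts at a largest cluster $o$.

We call this chain the *route* and write $\pi$ for its stationary distribution. Each transition is a *handoff*. In a *local round*, the agents of the active cluster evaluate their costs and subgradients at a common point of $X$ and average the results.

**Remark 1.** Differentiability is not required. The cyclic order is the case in which $P$ is a cyclic permutation, and all guarantees for our algorithm are then deterministic. A token that starts elsewhere can wait until it reaches $o$, at a cost independent of the accuracy.

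## 3. Distributed optimization algorithm

### 3.1. Preliminaries

#### 3.1.1. Projection and local optimization

Let $P_X$ denote the Euclidean projection onto $X$. Proximal steps will be approximated by the dual conditional gradient method (Bach, 2015; Jaggi, 2013). We include the estimate that we need.

**Lemma 1.** *Let $\phi$ be convex, with subgradients bounded by $G$ on $X$. Let $v\in\mathbb R^n$, $\beta>0$, and let $b\ge1$ be an integer. Using projections and $b+1$ evaluations of $\phi$ and a subgradient, one can compute deterministically a point $x^+\in X$ such that*

$$
\phi(x^+)-\phi(u)+\beta\langle x^+-v,x^+-u\rangle\le\frac{32G^2}{\beta b}\qquad\text{for all }u\in X.\tag{2}
$$

**Proof.** Let $\ell_0$ be a linearization of $\phi$ at $P_X[v]$. For $l=0,\dots,b-1$, put

$$
v_l=P_X[v-\nabla\ell_l/\beta],\qquad e_l=\phi(v_l)-\ell_l(v_l),\qquad \ell_{l+1}=(1-\gamma_l)\ell_l+\gamma_l\hat\ell_l,
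$$

where $\gamma_l=4/(l+4)$ and $\hat\ell_l$ is a linearization at $v_l$. Return a point $v_l$ with the smallest $e_l$.

Write $R(u)=\frac\beta2\|u-v\|^2$. The point $v_l$ minimizes $\ell_l+R$ over $X$, and $\ell_l\le\phi$. Hence $v_l$ satisfies (2) with right-hand side $e_l$.

Let $\delta_l=\min_X(\phi+R)-\min_X(\ell_l+R)$. Then $0\le\delta_l\le e_l$. Also $e_0\le2G^2/\beta$, since $\|v_0-P_X[v]\|\le G/\beta$. Strong convexity gives, for $u\in X$,

$$
(\ell_{l+1}+R)(u)\ge\min_X(\ell_l+R)+\tfrac\beta2\|u-v_l\|^2+\gamma_le_l-2\gamma_lG\|u-v_l\|.
$$

Therefore

$$
\delta_{l+1}\le\delta_l-\gamma_le_l+\frac{2\gamma_l^2G^2}\beta\le\Big(1-\frac{\gamma_l}2\Big)\delta_l-\frac{\gamma_l}2e_l+\frac{2\gamma_l^2G^2}\beta .
$$

Multiplying by $(l+3)(l+4)$ and summing gives $b(b+5)\min_le_l\le(12+32b)G^2/\beta$. This implies (2). □

#### 3.1.2. The Green matrix of the route

Define

$$
Z=(I-P+\mathbf 1\pi^T)^{-1}-\mathbf 1\pi^T,\qquad g(s,i)=Z_{si}/\pi_i .
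$$

Let $P^*_{ij}=\pi_jP_{ji}/\pi_i$ be the transition matrix of the reversed route.

**Lemma 2.** *For all $s$ and $i$,*

$$
\sum_{s'}P_{ss'}g(s',i)-g(s,i)=\sum_jP^*_{ij}g(s,j)-g(s,i)=1-\frac{1_{\{s=i\}}}{\pi_i}.\tag{3}
$$

*Moreover, $g(s,s)-g(s,i)$ is the expected time for the reversed route to reach $s$ from $i$. In particular, it is nonnegative.*

**Proof.** Equation (3) is the identity $(I-P)Z=Z(I-P)=I-\mathbf 1\pi^T$ written entrywise. The function $\psi(i)=g(s,s)-g(s,i)$ vanishes at $s$ and satisfies $\psi=1+P^*\psi$ elsewhere. These equations characterize the expected hitting time. □

Thus $g(s,s)-g(s,i)$ is the stationary mean age of the information from cluster $s$ when the token is at $i$. The complexity will depend on the dispersion of these ages.

Let $c(s)$ be the smallest median of $g(s,\cdot)$ under the weights $n_i/N$. Put $r_i(s)=g(s,i)-c(s)$ and

$$
\boxed{\ \Gamma=\max_{\lambda}\ \sum_{i=1}^m n_i\Big(\sum_{s=1}^m\lambda_s\,r_i(s)^2\Big)^{1/2}\ }\tag{4}
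$$

where $\lambda$ ranges over probability vectors. This is a concave maximization that involves only $P$ and the cluster sizes. By (3), $g(s,\cdot)$ is not constant, so $\Gamma>0$. Taking $\lambda$ to be a point mass shows that $|r_i(s)|\le\Gamma$.

**Lemma 3.** *Let $\lambda$ attain (4), and put*

$$
\rho_i=\Big(\sum_s\lambda_sr_i(s)^2\Big)^{1/2},\qquad\sigma_i=\frac{n_i}{\Gamma(\rho_i+\Gamma/N)} .
$$

*Then $\sum_in_i^2/\sigma_i=2\Gamma^2$, and $\sum_i\sigma_ir_i(s)^2\le1$ for every $s$.*

**Proof.** The equality follows from $\sum_in_i\rho_i=\Gamma$.

The derivative of the objective in (4) toward the point mass at $s$ is nonpositive. Hence $\rho_i=0$ forces $r_i(s)=0$, since otherwise this derivative would be $+\infty$. The same condition then gives $\sum_{i:\rho_i>0}n_ir_i(s)^2/\rho_i\le\Gamma$, which proves the inequality. □

With $\bar\sigma_i=\sigma_i/\sum_j\sigma_j$, define

$$
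h_i(s)=g(s,i)-\sum_j\bar\sigma_jg(s,j),\qquad\kappa(s)=\sum_i\sigma_ih_i(s)^2 .
$$

A weighted mean minimizes the weighted squared deviation. Lemmas 2 and 3 therefore give

$$
\sum_i\sigma_ih_i(s)=0,\qquad\kappa(s)\le1,\qquad h_s(s)\ge0,\tag{5}
$$

$$
\sum_{s'}P_{ss'}h_i(s')-h_i(s)=\frac{\bar\sigma_s-1_{\{s=i\}}}{\pi_s}.\tag{6}
$$

An *excursion* starts at $o$ and ends on the next arrival at $o$. It includes the starting visit but not the final one. Its length has geometric tails and mean $1/\pi_o$, and it visits $s$ on average $\pi_s/\pi_o$ times (Levin & Peres, 2017).

### 3.2. The hierarchical algorithm

The token is $z=(x,w)$, where $x\in X$ and $w=(w_1,\dots,w_m)$ holds one multiplier per cluster.

**Algorithm 1.** The inputs are a point $x^{\rm in}\in X$, a parameter $\mu>0$, a number $K\le\infty$ of excursions, and budgets $B_k>0$. Set $z^0=(x^{\rm in},0)$ and

$$
\beta_s=\mu\big(2-\kappa(s)+\sigma_sh_s(s)/\pi_s\big)\ge\mu .
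$$

For $0\le k<K$, start excursion $k$ with the token $z^k$. At every visit, with active cluster $s$ and token $(x,w)$, perform Steps 1 and 2.

*Step 1 (synchronous).* The agents of cluster $s$ compute $x^+$ by Lemma 1, with

$$
\phi=\frac{F_s}{\pi_s},\qquad\beta=\beta_s,\qquad v=x+\frac{w_s}{\pi_s\beta_s},\qquad b=\Big\lceil\frac{B_kn_s}{N\pi_s}\Big\rceil .
$$

They keep $x^+$ as their estimate until the next visit.

*Step 2 (sequential).* The leader sets

$$
w_i^+=w_i-\mu\sigma_ih_i(s)(x^+-x),\qquad i=1,\dots,m,\tag{7}
$$

and passes $(x^+,w^+)$ to the next leader on the route.

*Step 3 (end of the excursion).* When the token returns to $o$ with value $\hat z^k$, the leader of $o$ sets $z^{k+1}=(z^k+\hat z^k)/2$.

For finite $K$, the output $x^{\rm out}$ is the mean of the $K$ points $x^+$ computed in cluster $o$.

By (5), $\sum_iw_i=0$ at all times. Excursion $k$ uses at most $(B_k+2)/\pi_o$ local rounds in expectation.

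**Remark 2.** Proximal steps shifted by a stored multiplier appear in Defazio (2016) and Mao et al. (2020). Approximating such steps by local subgradient iterations follows Lan et al. (2020). Step 3 is a Krasnosel'skii–Mann relaxation. Poisson equations such as (3) are a classical tool for analyzing Markovian noise (Benveniste, Métivier, & Priouret, 1990). In (7), their solution is used in the update itself.

## 4. Convergence analysis

For $\xi\in\mathbb R^n$ and $\eta=(\eta_1,\dots,\eta_m)$, define

$$
\begin{aligned}
V_s(\xi,\eta)&=\mu\|\xi\|^2+\sum_i\frac{\|\eta_i\|^2}{2\mu\sigma_i}+\sum_ih_i(s)\langle\eta_i,\xi\rangle\\
&=\mu\Big(1-\frac{\kappa(s)}2\Big)\|\xi\|^2+\sum_i\frac{\|\eta_i+\mu\sigma_ih_i(s)\xi\|^2}{2\mu\sigma_i}.
\end{aligned}\tag{8}
$$

By (5), this quadratic form is positive definite. Write $V=V_o$. Let $I_k$ be the set of times in excursion $k$, and let $\mathbb E_k$ be the expectation given the history up to its start. At time $t$, denote the result of Step 1 by $x_t^+$ and the displacement $x^+-x$ by $d_t$.

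### 4.1. Consensus on an optimal solution

**Lemma 4.** *Let $q=(u,y)$, where $u\in X$ and $\sum_iy_i=0$. Put*

$$
G_t(q)=\frac{F_{s_t}(x_t^+)-F_{s_t}(u)-\langle y_{s_t},x_t^+-u\rangle}{\pi_{s_t}} .
$$

*Then*

$$
\mathbb E_k\Big[2V(z^{k+1}-q)+2V(z^{k+1}-z^k)+\sum_{t\in I_k}\Big(G_t(q)+\frac\mu2\|d_t\|^2\Big)\Big]\le2V(z^k-q)+\frac{32N^2L^2}{\mu B_k\pi_o}.\tag{9}
$$

**Proof.** Consider a visit to $s$ that changes $z$ into $z^+=(x^+,w^+)$, and let $d=x^+-x$. Apply Lemma 1 with $G=n_sL/\pi_s$. Substituting (7) and the definition of $\beta_s$ gives

$$
\frac{F_s(x^+)-F_s(u)-\langle w_s^+,x^+-u\rangle}{\pi_s}+\mu(2-\kappa(s))\langle d,x^+-u\rangle\le e_{s,k},\tag{10}
$$

where $e_{s,k}=32n_sNL^2/(\mu B_k\pi_s)$.

The update (7) leaves every vector $w_i+\mu\sigma_ih_i(s)x$ unchanged. The second form in (8) therefore yields

$$
V_s(z^+-q)-V_s(z-q)\le\mu(2-\kappa(s))\langle d,x^+-u\rangle-\frac\mu2\|d\|^2 .
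$$

Since $\sum_i(w_i^+-y_i)=0$, the first form in (8) and equation (6) yield

$$
\sum_{s'}P_{ss'}V_{s'}(z^+-q)-V_s(z^+-q)=-\frac{\langle w_s^+-y_s,x^+-u\rangle}{\pi_s}.
$$

Adding these two relations and using (10), we obtain

$$
\sum_{s'}P_{ss'}V_{s'}(z^+-q)+G_t(q)+\frac\mu2\|d\|^2\le V_s(z-q)+e_{s,k}.
$$

Sum this inequality over the excursion. Optional stopping applies because $X$ is compact, $w$ grows at most linearly in time, and the excursion length has geometric tails. Since $\sum_s(\pi_s/\pi_o)e_{s,k}=32N^2L^2/(\mu B_k\pi_o)$,

$$
\mathbb E_k\Big[V(\hat z^k-q)+\sum_{t\in I_k}\Big(G_t(q)+\frac\mu2\|d_t\|^2\Big)\Big]\le V(z^k-q)+\frac{32N^2L^2}{\mu B_k\pi_o}.
$$

The parallelogram identity

$$
V(\hat z^k-q)+V(z^k-q)=2V(z^{k+1}-q)+2V(z^{k+1}-z^k)
$$

now gives (9). □

**Theorem 1.** *Under Assumptions 1 and 2, run Algorithm 1 with $K=\infty$, any $\mu>0$, and budgets satisfying $\sum_k1/B_k<\infty$. Then, almost surely, the estimates of all agents converge to one and the same optimal solution of (1).*

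**Proof.** We use a stochastic quasi-Fejér argument, as in Combettes and Pesquet (2015).

Call $q=(u,y)$ a *saddle point* if $\sum_iy_i=0$ and $u$ minimizes $F_i-\langle y_i,\cdot\rangle$ over $X$ for every $i$. Summing over $i$ shows that $u$ is then optimal.

Saddle points exist. At an optimal $u$, there are subgradients $y_i^0\in\partial F_i(u)$ with $\langle\sum_iy_i^0,x-u\rangle\ge0$ on $X$. It suffices to take $y_i=y_i^0$ for $i\ne o$ and $y_o=-\sum_{i\ne o}y_i^0$.

For a saddle point, $G_t(q)\ge0$. By (9), adding the remaining error terms to $2V(z^k-q)$ gives a nonnegative supermartingale. Hence $V(z^k-q)$ converges almost surely. Summing (9) also gives

$$
\mathbb E\sum_t\|d_t\|^2<\infty .\tag{11}
$$

Apply the convergence statement to a countable dense set of saddle points. Since $\sqrt V$ is a norm, almost surely $V(z^k-q)$ converges for all saddle points at once. In particular, $(z^k)$ is bounded. Also $d_t\to0$ almost surely, by (11).

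Fix a finite sequence of excursions that has positive probability and visits every cluster. Almost surely it occurs infinitely often. Choose a subsequence of its occurrences along which the starting token converges to some $z^\infty=(x^\infty,w^\infty)$. Since $d_t\to0$, all tokens within these occurrences have the same limit.

Passing to the limit in (10) at each cluster shows that $z^\infty$ is a saddle point. Thus $V(z^k-z^\infty)$ converges and tends to zero along a subsequence. Hence $z^k\to z^\infty$.

It remains to control the points inside the excursions. Let $R_t\ge1$ be the time from $t$ to the next arrival at $o$. These numbers are distinct within an excursion, so the Cauchy–Schwarz inequality gives

$$
\Big(\sum_{t\in I_k}\|d_t\|\Big)^2\le2\sum_{t\in I_k}R_t^2\|d_t\|^2 .
$$

The vector $d_t$ is determined by $s_0,\dots,s_t$, and $\mathbb E[R_t^2\mid s_0,\dots,s_t]$ is uniformly bounded. By (11), the left-hand side is almost surely summable over $k$. Hence $x_t^+\to x^\infty$. Every cluster is visited infinitely often, which completes the proof. □

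### 4.2. Number of handoffs

We first show that the output is close to a point with a small objective value. That point is defined by conditional expectations, so the agents cannot compute it. A few short restarts then recover its accuracy. To express this, let

$$
M_\alpha(x)=\min_{u\in X}\big\{F(u)+\alpha\|u-x\|^2\big\}.
$$

Since $F$ is $NL$-Lipschitz on $X$,

$$
F(x)\le M_\alpha(x)+\frac{N^2L^2}{4\alpha}\qquad\text{for }x\in X.\tag{12}
$$

A *stage with parameters $(\alpha,K)$* is a run of Algorithm 1 with

$$
T=K/\pi_o,\qquad\mu=\alpha T/4,\qquad B_k=8N^2T/\Gamma^2 .
$$

In expectation, it uses $T$ handoffs and at most $8N^2T^2/\Gamma^2+2T$ local rounds.

**Lemma 5.** *A stage satisfies*

$$
\mathbb E\,M_{\alpha'}(x^{\rm out})\le M_\alpha(x^{\rm in})+\frac{64L^2\Gamma^2}{\alpha T^2},\qquad\text{where }\alpha'=\frac{\alpha\sigma_oT^2}{96}.
$$

**Proof.** Define

$$
\tilde x_i=\frac1T\sum_{k<K}\mathbb E_k\sum_{t\in I_k}\frac{1_{\{s_t=i\}}}{\pi_i}x_t^+,\qquad\tilde x=\sum_i\bar\sigma_i\tilde x_i,\qquad W=\sum_i\sigma_i\|\tilde x_i-\tilde x\|^2 .
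$$

The weights in $\tilde x_i$ have total mass exactly one, so $\tilde x_i$ and $\tilde x$ belong to $X$. An excursion visits $o$ only at its start, and the point computed there is determined by $z^k$. Hence $\tilde x_o=x^{\rm out}$.

Fix $u\in X$. Put $q=(u,0)$ and $R=\|x^{\rm in}-u\|$, so that $V(z^0-q)=\mu R^2$. Let

$$
S=\mathbb EV(z^K-q)+\sum_{k<K}\mathbb EV(z^{k+1}-z^k).
$$

Summing (9) and applying Jensen's inequality to each $F_i$ gives

$$
T\,\mathbb E\Big[\sum_iF_i(\tilde x_i)-F(u)\Big]+2S\le2\mu R^2+\frac{4L^2\Gamma^2}\mu .\tag{13}
$$

Next we bound $W$ in terms of $S$. The vector $w_i+\mu\sigma_ih_i(s)x$ is unchanged by a visit to $s$. By (6), its expected change in the following handoff is $\mu\sigma_i(\bar\sigma_s-1_{\{s=i\}})x^+/\pi_s$. Put

$$
p_i(x,w)=w_i+\mu\sigma_ih_i(o)x,\qquad A=\sum_{k<K}\mathbb E_k[z^{k+1}-z^k].
$$

Optional stopping and Step 3 give

$$
2p_i(A)=\sum_{k<K}\mathbb E_k\big[p_i(\hat z^k)-p_i(z^k)\big]=\mu\sigma_iT(\tilde x-\tilde x_i).
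$$

The second form in (8) then shows that $V(A)\ge\mu T^2W/8$.

On the other hand, $A=(z^K-q)-(z^0-q)-\Xi$, where $\Xi=\sum_{k<K}(z^{k+1}-\mathbb E_kz^{k+1})$. Martingale differences are orthogonal, so $\mathbb EV(\Xi)\le\sum_k\mathbb EV(z^{k+1}-z^k)$. Therefore

$$
\frac{\mu T^2}8\,\mathbb EW\le\mathbb EV(A)\le3(S+\mu R^2).
$$

Substituting this bound in (13) yields

$$
\mathbb E\Big[\sum_iF_i(\tilde x_i)+\frac{\mu T}{12}W\Big]\le F(u)+\frac{4\mu}TR^2+\frac{4L^2\Gamma^2}{\mu T}.
$$

By Lemma 3 and the Cauchy–Schwarz inequality,

$$
F(\tilde x)-\sum_iF_i(\tilde x_i)\le L\sum_in_i\|\tilde x_i-\tilde x\|\le L\Gamma\sqrt{2W}\le\frac{\mu T}{24}W+\frac{12L^2\Gamma^2}{\mu T}.
$$

Finally, $W\ge\sigma_o\|x^{\rm out}-\tilde x\|^2$ and $\mu=\alpha T/4$. Hence

$$
\mathbb E\big[F(\tilde x)+\alpha'\|x^{\rm out}-\tilde x\|^2\big]\le F(u)+\alpha R^2+\frac{64L^2\Gamma^2}{\alpha T^2}.
$$

Minimizing over $u$ proves the lemma. □

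**Algorithm 2.** Given an integer $K\ge1$, put $T=K/\pi_o$ and $J=\lceil2\log_2m\rceil$. Define

$$
K_0=K,\qquad K_1=\dots=K_J=\big\lceil14\pi_o/\sqrt{\sigma_o}\,\big\rceil,\qquad T_j=K_j/\pi_o,
$$

$$
\alpha_0=\frac{14L\Gamma}{DT},\qquad\alpha_{j+1}=\frac{\alpha_j\sigma_oT_j^2}{96}.
$$

Run the stages $(\alpha_j,K_j)$ for $j=0,\dots,J$. The first starts from $x^0$, and each later stage starts from the preceding output. Return the last output $\hat x$.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 returns $\hat x\in X$ with*

$$
\mathbb EF(\hat x)-F^\star\le\frac{28\,\Gamma LD}T .
$$

*Its expected number of handoffs is at most*

$$
T+\lceil2\log_2m\rceil\Big(\frac{20\Gamma}{n_o}+\frac1{\pi_o}\Big).
$$

*Its expected number of local rounds is at most $8N^2T^2/\Gamma^2+2T$, plus a term that depends only on $P$ and the cluster sizes.*

**Proof.** The error term of stage $j$ in Lemma 5 is

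$$
\delta_j=\frac{64L^2\Gamma^2}{\alpha_jT_j^2}=\frac{2L^2\Gamma^2\sigma_o}{3\alpha_{j+1}}.
$$

For $j\ge1$ we have $\sigma_oT_j^2\ge196$, so $\alpha_{j+1}\ge2\alpha_j$. Hence $\sum_j\delta_j\le2\delta_0$.

Lemma 3 gives $2\Gamma^2\sigma_o\ge n_o^2\ge N^2/m^2$. Consequently,

$$
\frac{N^2L^2}{4\alpha_{J+1}}\le\frac{3N^2}{8\cdot2^J\Gamma^2\sigma_o}\,\delta_0\le\delta_0 .
$$

Apply Lemma 5 conditionally to each stage, and then apply (12). Since $M_{\alpha_0}(x^0)\le F^\star+\alpha_0D^2$,

$$
\mathbb EF(\hat x)-F^\star\le\alpha_0D^2+3\delta_0=\Big(14+\frac{192}{14}\Big)\frac{\Gamma LD}T\le\frac{28\,\Gamma LD}T .
$$

For $j\ge1$, we have $T_j\le14/\sqrt{\sigma_o}+1/\pi_o\le20\Gamma/n_o+1/\pi_o$. Adding the costs of the stages gives both counts. □

**Remark 3.** Take $K=\lceil28\pi_o\Gamma LD/\varepsilon\rceil$. As $\varepsilon\to0$, the number of local rounds is $O((NLD/\varepsilon)^2)$, with a leading constant independent of the route. This is the order of the iteration count of the centralized subgradient method. Delivering $\hat x$ to all clusters takes one further cover of the network, whose cost is independent of $\varepsilon$.

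## 5. Lower bound

An *admissible algorithm* may be randomized and may store and transmit everything that it has learned. At time $t$, it may adaptively evaluate the costs and subgradients of cluster $s_t$ at points of $X$. The number of evaluations per visit is bounded by a number $Q$, which may depend on the accuracy and the network but not on the dimension $n$. The algorithm decides when to stop and returns a point of $X$. No linear-span restriction is imposed. Algorithm 2 is admissible.

For disjoint sets of clusters $A$ and $B$, delete from a piece of the route all visits outside $A\cup B$. A *run* is a maximal block of the remaining sequence that lies entirely in $A$ or entirely in $B$. The next lemma is a form of Doob's upcrossing argument.

**Lemma 6.** *Fix $s$, $\theta\in\mathbb R$ and $a>0$. Consider the sets $\{i:g(s,i)\le\theta\}$ and $\{i:g(s,i)\ge\theta+a\}$. For a stationary route, the expected number of runs during times $0,\dots,U$ is at most $2U/a+2$.*

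**Proof.** Let $\psi(i)=\max\{g(s,i),\theta\}$. By (3) and Jensen's inequality, $P^*\psi-\psi$ is nonnegative outside $s$ and is at least $-1/\pi_s$ at $s$. Its mean under $\pi$ is zero. Its positive part therefore has mean at most one.

Follow the reversed route. Sum the increments of $\psi$ from the first visit to the lower set until the next visit to the upper set, and then repeat. Every completed passage contributes at least $a$. An unfinished passage contributes at least zero.

Whether an increment is included depends only on the past of the reversed route. The expected sum is thus at most $U$, and the expected number of passages is at most $U/a$. The number of runs is at most twice the number of passages plus two. □

For a triple $\nu=(s,a,\pm)$ with $a>0$, write $a_\nu=a$ and

$$
A_\nu=\{i:\pm r_i(s)\ge a\},\qquad B_\nu=\{i:\pm r_i(s)\le0\}.
$$

Since $c(s)$ is a median, the clusters in $B_\nu$ contain at least $N/2$ agents. Define

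$$
\Gamma_*=\sup_\lambda\sum_in_i\Big(\sum_\nu\lambda_\nu a_\nu^2\,1_{\{i\in A_\nu\}}\Big)^{1/2},\tag{14}
$$

where $\lambda$ ranges over finitely supported probability distributions on triples.

**Lemma 7.** $\Gamma_*\le\Gamma\le6\sqrt{\log_2(8N)}\;\Gamma_*$.

**Proof.** The first inequality follows from $a_\nu^21_{\{i\in A_\nu\}}\le r_i(s)^2$.

For the second, let $J'=1+\lceil\log_2(2N)\rceil\le\log_2(8N)$, and put $a_j=2^{-j}\Gamma$ for $0\le j<J'$. Every number $r$ with $|r|\le\Gamma$ satisfies

$$
r^2\le\Big(\frac\Gamma{2N}\Big)^2+4\sum_ja_j^2\,1_{\{|r|\ge a_j\}} .
$$

Let $\lambda$ attain (4), and give each triple $(s,a_j,\pm)$ the mass $\lambda_s/(2J')$. It follows that $\Gamma\le\Gamma/2+2\sqrt{2J'}\,\Gamma_*$, which proves the claim. □

Let $\tau_o$ be the first time at which the route is at $o$, and set $t_0=\max\{1,\Gamma,2\mathbb E_\pi\tau_o\}$.

**Theorem 3.** *Fix any cluster sizes and any route satisfying Assumption 2, and let $T\ge t_0$. Suppose that an admissible algorithm uses at most $T$ expected handoffs on every instance. Then, in a sufficiently large dimension, there is an instance with continuously differentiable costs satisfying Assumption 1 on which*

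$$
\mathbb EF(\hat x)-F^\star\ge10^{-4}\,\frac{\Gamma_*LD}T .
$$

**Proof.** We use the alternating chains of Arjevani and Shamir (2015), with the random orthogonal embedding and flat regions of Woodworth and Srebro (2016). The new ingredient is their placement on overlapping level sets of $g$.

*Step 1: loads.* Take a distribution $\lambda$ in (14), and discard triples with $\lambda_\nu=0$ or $A_\nu=\emptyset$. The remaining triples satisfy $a_\nu\le\Gamma$. Put

$$
b_i=\Big(\sum_\nu\lambda_\nu a_\nu^21_{\{i\in A_\nu\}}\Big)^{1/2}.
$$

Define

$$
y_{i\nu}=\frac{n_ia_\nu\sqrt{\lambda_\nu}}{3b_i}\quad(i\in A_\nu),\qquad Y_\nu=\sum_{i\in A_\nu}y_{i\nu},\qquad y_{i\nu}=\frac{n_iY_\nu}{\sum_{j\in B_\nu}n_j}\quad(i\in B_\nu),
$$

and set $y_{i\nu}=0$ otherwise. Both $A_\nu$ and $B_\nu$ carry total load $Y_\nu$. Minkowski's inequality gives $(\sum_\nu Y_\nu^2)^{1/2}\le N/3$. Hence

$$
\sum_\nu y_{i\nu}^2\le\frac{n_i^2}9+\frac{4n_i^2}9\le n_i^2,\qquad\sum_\nu a_\nu\sqrt{\lambda_\nu}\,Y_\nu=\frac13\sum_in_ib_i .\tag{15}
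$$

*Step 2: costs.* Put

$$
U=\lceil4T\rceil,\qquad\ell_\nu=\Big\lceil\frac{48U}{a_\nu}\Big\rceil\le\frac{245T}{a_\nu},\qquad\Delta_\nu=D\sqrt{\frac{\lambda_\nu}{\ell_\nu}},\qquad\theta_\nu=\frac{\Delta_\nu}{5\ell_\nu}.
$$

Let $\varphi_\nu$ vanish on $(-\infty,\theta_\nu]$. Let its derivative increase linearly from $0$ to $1$ on $[\theta_\nu,2\theta_\nu]$ and equal $1$ thereafter. This function is convex, continuously differentiable and nonnegative, and $\varphi_\nu(\zeta)\ge\zeta-2\theta_\nu$.

Draw a uniformly random orthonormal family $(v_{\nu,l})$ in $\mathbb R^n$, indexed by all $\nu$ and $1\le l\le\ell_\nu$. Write $\xi_{\nu,0}=\Delta_\nu$ and $\xi_{\nu,l}=\langle v_{\nu,l},x\rangle$. Define

$$
C_\nu^{\rm odd}(x)=\frac1{\sqrt{2\ell_\nu}}\sum_{\substack{1\le l\le\ell_\nu\\ l\text{ odd}}}\varphi_\nu(\xi_{\nu,l-1}-\xi_{\nu,l}),
$$

and define $C_\nu^{\rm even}$ in the same way with even $l$. Set

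$$
f_i^j=\frac L{n_i}\Big(\sum_{\nu:\,i\in A_\nu}y_{i\nu}C_\nu^{\rm odd}+\sum_{\nu:\,i\in B_\nu}y_{i\nu}C_\nu^{\rm even}\Big).
$$

Let $X$ be the ball of radius $D$ about $x^0=0$.

The terms of $C_\nu^{\rm odd}$ involve disjoint sets of directions, so its gradient has norm at most one. The same holds for $C_\nu^{\rm even}$. Different triples use orthogonal subspaces, so (15) gives $\|\nabla f_i^j\|\le L$.

The point $\sum_{\nu,l}\Delta_\nu v_{\nu,l}$ belongs to $X$ and has cost zero. Hence $F^\star=0$. If $\xi_{\nu,\ell_\nu}\le\theta_\nu/2$, telescoping shows that triple $\nu$ contributes to $F(x)$ at least

$$
\frac{LY_\nu}{\sqrt{2\ell_\nu}}\Big(\Delta_\nu-\frac{\theta_\nu}2-2\ell_\nu\theta_\nu\Big)\ge\frac{LD\,Y_\nu\sqrt{\lambda_\nu}}{2\sqrt2\,\ell_\nu}.\tag{16}
$$

*Step 3: progress of the route.* Start a counter $p_\nu$ at zero. Increase it by one whenever the route visits $A_\nu$ with $p_\nu$ even, or visits $B_\nu$ with $p_\nu$ odd. Let $p_\nu(t)$ be its value after the update at time $t$. It is at most the number of runs up to that time.

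A stationary route reaches $o$ by time $U$ with probability at least $1/2$. Apply the strong Markov property and Lemma 6 on the interval $0,\dots,2U$. For the route started at $o$, this gives

$$
\mathbb Ep_\nu(U)\le2\Big(\frac{4U}{a_\nu}+2\Big)\le\frac{12U}{a_\nu}.
$$

Therefore $\Pr\{p_\nu(U)\ge\ell_\nu\}\le1/4$.

*Step 4: information available to the algorithm.* Condition on the route and on the algorithm's random seed. Run the algorithm up to time $U$ against a truncated oracle that, at time $t$, retains only the terms with $l\le p_\nu(t)$.

Any query or output $x$ at time $t$ then depends only on the vectors $v_{\nu,l}$ with $l\le p_\nu(t)$. Given these vectors, each remaining vector is uniform on the unit sphere of a subspace of dimension at least $n-\sum_\nu\ell_\nu$. Thus, for $l>p_\nu(t)$,

$$
\Pr\{|\langle v_{\nu,l},x\rangle|>\theta_\nu/2\}\le\frac{4D^2}{\theta_\nu^2\,(n-\sum_{\nu'}\ell_{\nu'})}.
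$$

There are at most $(U+1)Q+1$ such points. For large $n$, a union bound shows that, with probability at least $3/4$, all these inner products have absolute value at most $\theta_\nu/2$.

On this event the truncated and true oracles agree at every query. Indeed, the term with $l=p_\nu(t)+1$ does not belong to the active cluster, by parity. Every later term has argument at most $\theta_\nu$, so its value and gradient vanish. By induction over the queries, the two executions coincide up to time $U$.

*Step 5: conclusion.* By Markov's inequality, the true execution stops by time $U$ with probability at least $3/4$. Together with Steps 3 and 4, this shows that, for each $\nu$, the bound (16) applies to the output with probability at least $1/4$.

All contributions to $F$ are nonnegative. Averaging over the random instance and using (15), we obtain

$$
\mathbb EF(\hat x)\ge\frac{LD}{8\sqrt2\cdot245\,T}\sum_\nu a_\nu\sqrt{\lambda_\nu}\,Y_\nu\ge\frac{LD}{8316\,T}\sum_in_ib_i .
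$$

Choose $\lambda$ with $\sum_in_ib_i\ge0.9\,\Gamma_*$. Some realization of the orthonormal family then has the asserted error. □

Let $H(\varepsilon)$ be the infimum of the worst-case expected number of handoffs, over admissible algorithms that have expected error at most $\varepsilon$ on all instances of all dimensions.

**Corollary 1.** *Under Assumptions 1 and 2,*

$$
\frac{10^{-4}\,\Gamma}{6\sqrt{\log_2(8N)}}\le10^{-4}\,\Gamma_*\le\liminf_{\varepsilon\to0}\frac{\varepsilon H(\varepsilon)}{LD}\le\limsup_{\varepsilon\to0}\frac{\varepsilon H(\varepsilon)}{LD}\le28\,\Gamma .
$$

**Proof.** The first inequality is Lemma 7, and the last follows from Theorem 2.

Let $\varepsilon<10^{-4}\Gamma_*LD/t_0$, and consider an algorithm with accuracy $\varepsilon$ and expected handoff budget $T$. Theorem 3, applied with $\max\{T,t_0\}$, gives $T\ge10^{-4}\Gamma_*LD/\varepsilon$. □

## 6. Examples

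**Corollary 2.** *Let all clusters have the same size, and let $m$ be sufficiently large. As $\varepsilon\to0$, the coefficient $\varepsilon H(\varepsilon)/(NLD)$ has the order shown in the second column below, and Algorithm 2 attains the upper bounds. The constants depend only on $d$ for tori and only on $\delta$ in the second row.*

| Route | Order of $\varepsilon H(\varepsilon)/(NLD)$ | $\min\{t_{\rm hit},\sqrt m\,t_{\rm mix}\}$ |
|---|---|---|
| Cyclic order | $m$ | $m$ |
| Symmetric $P$ with spectral gap at least $\delta$ | $\sqrt m$ | $\sqrt m\log m$ for bounded degree |
| Simple random walk on a ring ($d=1$) | $m^2$ | $m^2$ |
| Simple random walk on a torus, $d=2$ | $m$ | $m\log m$ |
| Torus, $d=3$ | $m^{2/3}$ | $m$ |
| Torus, $d=4$ | between $\sqrt m$ and $\sqrt{m\log m}$ | $m$ |
| Torus, $d\ge5$ | $\sqrt m$ | $m^{1/2+2/d}$ |

The last column is included for comparison. It uses standard hitting times and lazy mixing times (Levin & Peres, 2017).

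**Proof.** In every case $\pi$ is uniform. Let $\|\cdot\|_p$ denote the $L^p(\pi)$ norm in the variable $i$. The function $g(s,\cdot)$ has mean zero, and its median satisfies $c(s)^2\le2\|g(s,\cdot)\|_2^2$. The Cauchy–Schwarz inequality in (4) therefore gives

$$
\Gamma\le\sqrt3\,N\max_s\|g(s,\cdot)\|_2 .\tag{17}
$$

We use two choices of $\lambda$ in (14).

(a) Suppose that $r_s(s)\ge m/4$ for every $s$. The uniform distribution on the triples $(s,m/4,+)$ gives $\Gamma_*\ge N\sqrt m/4$.

(b) Suppose that the route is translation invariant and that $|r_i(s)|\ge a$ for a fraction $\vartheta$ of the indices $i$. The uniform distribution on the triples $(s,a,\pm)$ gives $\Gamma_*\ge Na\sqrt{\vartheta/2}$.

*Cyclic order.* Lemma 2 gives $g(s,s)-g(s,i)=(i-s)\bmod m$. Hence $\Gamma\le Nm$. Choice (b) with $a=m/4$ gives $\Gamma_*=\Omega(Nm)$.

*Symmetric routes.* The spectral decomposition gives $g(s,s)=mZ_{ss}\ge(m-1)/2$. Thus (a) applies for large $m$ whenever $\max_s\|g(s,\cdot)\|_2=o(m)$. If the gap is at least $\delta$, then $\|g(s,\cdot)\|_2^2=m(Z^2)_{ss}\le m/\delta^2$. Together with (17), this proves the second row.

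*Tori.* On $\mathbb Z_q^d$ with $m=q^d$, the Fourier coefficient of $g(s,\cdot)$ at a centered frequency $\omega\ne0$ has modulus of order $q^2/|\omega|^2$. By Parseval's identity,

$$
\|g(s,\cdot)\|_2\asymp\begin{cases}q^2,&d\le3,\\ \sqrt{m\log m},&d=4,\\ \sqrt m,&d\ge5.\end{cases}
$$

The upper bounds follow from (17). For $d\ge4$, the lower bounds follow from (a).

For $d\le3$, the Fourier coefficients have $\ell^{5/3}$ norm $O(q^2)$. The Hausdorff–Young inequality gives $\|g(s,\cdot)\|_{5/2}=O(q^2)$. Hence the $L^2$ and $L^{5/2}$ norms of $i\mapsto r_i(s)$ are both of order $q^2$. By Hölder's inequality, $|r_i(s)|$ is at least half of its $L^2$ norm on a fixed fraction of the clusters. Choice (b) then gives $\Gamma_*=\Omega(Nq^2)$.

Corollary 1 converts these estimates into the stated bounds. □

**Remark 4.** On the tori, taking $\lambda$ uniform in (4) and using (17) shows that $\Gamma/N$ is of order $\big(\sum_{j\ge2}(1-\theta_j)^{-2}\big)^{1/2}$, where the $\theta_j$ are the nonunit eigenvalues of $P$. For lazy, reversible, transitive chains, this expression has the order of the expected time until the paths of two independent walks intersect (Peres, Sauerwald, Sousi, & Stauffer, 2017). In these examples, the cost of Algorithm 2 is therefore governed by the intersection time, which can be much smaller than the hitting time.

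## 7. Conclusion

For multi-cluster constrained convex optimization along a known irreducible Markov route, we have given an algorithm whose estimates reach consensus on an optimal solution almost surely. Its restarted form needs $O(\Gamma LD/\varepsilon)$ expected handoffs as $\varepsilon\to0$. In high dimension, this is optimal within $O(\sqrt{\log N})$ for every route, and within constants for several standard routes with equal clusters.

Two questions are left open. One is whether the logarithmic gap can be closed, starting with the four-dimensional torus. The other is whether the same handoff bound is possible with a token that carries only a bounded number of vectors.
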